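\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\mathbf{d}}

\title{Nearly Weibull: the strength of wide one-dimensional\\ fiber bundles under local load sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{{\em MSC 2020 subject classifications.} Primary 62N05, 60K35; Secondary 62G10, 60G70}
\footnotetext{{\em Key words and phrases.} Weibull distribution; weakest link; chain of bundles; goodness-of-fit; contiguous alternatives}}

\begin{abstract}
Tests of fit for the Weibull distribution are often applied to the strength of fibrous materials. We determine the asymptotic strength distribution in the Harlow--Phoenix model, a chain of circular bundles in which broken elements pass their load to the nearest intact neighbors. The $V$ elements have independent Weibull strengths with unit scale and fixed shape $k>0$, and each bundle has at least $(\log V)^{1+\delta}$ elements. The strength is then asymptotic to $2\Gamma(1+1/k)\zeta(1+1/k)/\log V$, and its reciprocal has Gumbel fluctuations. This follows from a formula for the failure probability at small loads that is exact up to a factor $1+o(1)$. The strength distribution lies within $O(1/\log V)$ of a Weibull law whose shape is asymptotic to $\log V$. The number of specimens needed to reject the Weibull hypothesis with given level and power is asymptotic to an explicit multiple of $(\log V)^2$. The multiple does not depend on $k$, and a classical score test attains it.
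\end{abstract}

\section{Introduction}\label{sec:intro}
The Weibull distribution $W(\lambda,k)$, with distribution function $1-\exp(-(x/\lambda)^k)$ for $x\ge0$, owes its role in materials science to the weakest-link argument of \cite{W51}. Whether observed strengths follow this law is decided by a test of
\begin{equation}\label{hyp}
H_0:\ \text{the strength distribution belongs to } \{W(\lambda,k):\lambda,k>0\}.
\end{equation}
Ebner, Fischer, Henze and Mayer \cite{EFHM} construct such tests from a Stein characterization of the Laplace transform. They apply them to single carbon fibers, for which the weakest-link argument suggests $H_0$. One of their four data sets leads to rejection, and they recall the reservations of \cite{WS85} about that argument. Two questions lie behind any analysis of this kind. Which distribution does the mechanism of failure produce? If it is not a Weibull law, how many specimens does a test need to notice?

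We answer both questions for the standard model of a composite made of Weibull fibers, the chain of bundles with local load sharing of Harlow and Phoenix \cite{HP78,HP81}. A bundle consists of $N$ elements arranged in a circle. A specimen consists of $M$ bundles and thus of $V=MN$ elements. Their strengths $X_i$ are independent with distribution function
\[
F(t)=1-\exp(-t^k),\qquad t\ge0,
\]
where $k>0$ is fixed. Under a nominal load $x$ per element, an intact element whose nearest intact neighbors are at distances $d$ and $d'$ carries the load $x(d+d')/2$. An element next to a total of $r$ broken ones therefore carries $(1+r/2)x$, and the last element of a bundle, for which $d=d'=N$, carries $Nx$. An element breaks when its load is at least its strength. The strength $S$ of the specimen is the smallest $x$ at which some bundle breaks completely.

If the load is shared equally instead, the strength of a large bundle is asymptotically normal, see \cite{D45}. For local load sharing, Harlow and Phoenix found that the bundle behaves like a chain of $N$ independent links with a certain characteristic distribution function. Limit theorems of this type at a fixed load are given in \cite{KP87}. Weibull approximations for large $k$ go back to \cite{S80}, and for fixed $N$ and $M\to\infty$ the limit is a Weibull law with shape $Nk$, see \cite{HST83}. For fixed element distribution and large $N$, a size effect of order $1/\log N$ has been obtained for two-point strengths, see \cite{HP91}. For continuous strengths it has been studied by recursions, bounds and approximations, see \cite{LD94,KHH97,MP04} and the review \cite{PHC10}. Physicists expect a law of the approximate form $1-\exp(-cV\e^{-A/x})$, following \cite{DLB87}. For the related fuse networks, \cite{BSSZ14} argues that Weibull elements do not produce a Weibull specimen and leaves open the analytic determination of the resulting law. To our knowledge, neither an asymptotic equivalent of the failure probability nor a limit law has been proved for wide Harlow--Phoenix bundles with fixed $k$.

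To state the main result, let $\zeta$ be the Riemann zeta function, and put
\begin{equation}\label{AB}
A=2\,\Gamma\Big(1+\frac1k\Big)\zeta\Big(1+\frac1k\Big),\qquad
B=\int_0^\infty\bigg(\frac{2kt^{k-1}}{\e^{t^k}-1}\bigg)^{1/2}\dd t .
\end{equation}
The proof of the following theorem is in Appendix \ref{app1}.

\begin{Theorem}\label{thm:main}
For each $k>0$ there is a constant $K\in(0,\infty)$ such that the function
\[
\nu(x)=K\,x^{1/2-k}\Big(\log\frac1x\Big)^{\frac{k-1}{2k}}\exp\Big(-\frac Ax+\frac B{\sqrt x}\Big)
\]
has the following property. For each fixed $\delta>0$,
\[
\PP(S\le x)=(1+o(1))\big(1-\e^{-V\nu(x)}\big)\qquad\text{as }x\to0,
\]
uniformly in $M\ge1$ and $N\ge x^{-1-\delta}$.
\end{Theorem}

The error is relative, so the theorem also covers very small failure probabilities. The constant $K$ is obtained as a limit, and we have no closed form for it.

\begin{Remark}
For $k=1$ we have $A=\pi^2/3$ and $B=\pi\sqrt2$. In general, $\e^{-A/x}$ is the leading order of $\prod_{r\ge0}F((1+r/2)x)$, the probability that a crack grows in one direction, one element at a time. Products of this kind underlie the approximations cited above. The factor $\e^{B/\sqrt x}$ arises because a crack that is stopped at one tip can grow at the other until the obstacle gives way. The difficulty is to control all the ways in which cracks merge. We do so by an exact polynomial identity (Lemma \ref{lem:id}), whose cancellations show that merging affects only $K$. The use of intervals that break without outside help, and their decomposition into smaller ones, is borrowed from bootstrap percolation, see \cite{AL88,H03}.
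\end{Remark}

Section \ref{sec:AT} gives the limit distribution of $S$, its deviation from the Weibull family, and the largest power that a test of \eqref{hyp} can have. Section \ref{sec:CO} discusses limitations and open problems, and Appendix \ref{sec:P} contains the proofs. We write $\stackrel{D}{\longrightarrow}$ for convergence in distribution, $a\sim b$ for $a/b\to1$, and $\Phi$ for the standard normal distribution function.

\section{Asymptotic Theory}\label{sec:AT}
Throughout this section, $k>0$ and $\delta>0$ are fixed, $L=\log V$, and
\begin{equation}\label{wide}
V\to\infty,\qquad N\ge L^{1+\delta}.
\end{equation}
This includes a single bundle, for which $M=1$. Some growth condition on $N$ is necessary in view of \cite{HST83}.

\subsection{Limit distribution of the strength}
The next result is derived from Theorem \ref{thm:main} in Appendix \ref{app2}.

\begin{Theorem}\label{thm:gumbel}
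Under \eqref{wide}, we have $A/S-b_V\stackrel{D}{\longrightarrow}G$, where $\PP(G\le y)=\exp(-\e^{-y})$ and
\[
b_V=L+B\sqrt{\frac LA}+\Big(k-\frac12\Big)\log\frac LA+\frac{k-1}{2k}\log\log L+\frac{B^2}{2A}+\log K .
\]
In particular, $S\log V\to A$ in probability.
\end{Theorem}

\subsection{Deviation from the Weibull family}
Weibull laws with growing shape also have a Gumbel limit, as is known from the penultimate approximations of \cite{FT28}. Hence Theorem \ref{thm:gumbel} does not tell us whether a test can separate $S$ from a Weibull variable. For this we need the first correction to the density. Let
\[
g(y)=\exp(y-\e^y),\qquad h(y)=\frac{y^2}{2}(\e^y-1)-y,\qquad y\in\mathbb R .
\]
If $X$ has a Weibull law with scale $\lambda$ and shape $k'$, then $k'\log(X/\lambda)$ has the density $g$.

\begin{Theorem}\label{thm:local}
Under \eqref{wide}, there are numbers $\lambda_V\sim A/L$ and $k_V\sim L$ such that the law of $k_V\log(S/\lambda_V)$ is within total variation distance $O(L^{-3})$ of a law whose density $g_V$ satisfies
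\begin{equation}\label{dqm}
\int\Big(L\big(\sqrt{g_V}-\sqrt g\big)-\frac12h\sqrt g\Big)^2\dd y\to0 .
\end{equation}
In particular, the total variation distance between the law of $S$ and $W(\lambda_V,k_V)$ is $O(1/L)$.
\end{Theorem}

The proof is given in Appendix \ref{app3}. To first order, the apparent Weibull shape of a large specimen depends on its size and not on its fibers. The direction $h$ of the deviation is also the same for all $k$.

\begin{Remark}
The approximating Weibull law cannot be extrapolated far. Lengthen the chain to about $V^\theta$ elements, where $\theta>1$ is fixed. The weakest-link rule applied to $W(\lambda_V,k_V)$ predicts a strength asymptotic to $\lambda_VV^{(1-\theta)/k_V}\sim\e^{1-\theta}A/L$. By Theorem \ref{thm:gumbel}, the true strength is asymptotic to $A/(\theta L)$. The ratio of the prediction to the truth therefore tends to $\theta\e^{1-\theta}<1$.
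\end{Remark}

\subsection{Power of tests of fit}
Let $S^{(1)},\ldots,S^{(n)}$ be the strengths of $n$ independent specimens, and let $\widehat\lambda_n,\widehat k_n$ be the Weibull maximum likelihood estimators computed from them. Put
\[
U_n=\frac1{\sigma\sqrt n}\sum_{j=1}^nh\Big(\widehat k_n\log\frac{S^{(j)}}{\widehat\lambda_n}\Big),\qquad
\sigma^2=\frac{11\pi^4}{360}-\frac{6\zeta(3)^2}{\pi^2}\approx2.098 .
\]
This is the known score statistic for a vanishing shape parameter in the generalized extreme value family, see \cite{Ho84}, applied to the negative logarithms of the data. Its null distribution is free of parameters, so exact critical values are available. By a level $\alpha$ test we mean any test, possibly randomized and depending on $(k,M,N)$, that rejects with probability at most $\alpha$ under each Weibull law.

\begin{Theorem}\label{thm:test}
Assume \eqref{wide}, and let $0<\alpha<\beta<1$.
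\begin{itemize}
\item[(a)] If $n\to\infty$ and $\sqrt n/L\to\tau\in[0,\infty)$, then the upper limit of the power of any sequence of level $\alpha$ tests is at most $\Phi(\Phi^{-1}(\alpha)+\sigma\tau)$.
\item[(b)] In the setting of (a), the power of the test that rejects if $U_n$ exceeds its null $(1-\alpha)$-quantile converges to this bound.
\item[(c)] The smallest $n$ for which some level $\alpha$ test has power at least $\beta$ is asymptotic to
\[
\frac{\big(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\big)^2}{\sigma^2}\,(\log V)^2 .
\]
\end{itemize}
\end{Theorem}

For a proof see Appendix \ref{app4}. If $\alpha=0.05$ and $\beta=0.9$, the expression in (c) is about $4.08(\log V)^2$. With $o(L^2)$ specimens, no test has asymptotic power above its level. The bound applies to the statistics of \cite{EFHM} whenever they are calibrated to have level $\alpha$, however the weight function and tuning parameter are chosen.

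\begin{Remark}
Suppose that the load of an element is $x((d+d')/2)^\theta$ for some fixed $\theta>0$. The value $\theta=1/2$ gives a square root stress concentration at the crack tip. Taking $\theta$-th roots of loads and strengths leads back to our model with shape $\theta k$. Hence Theorems \ref{thm:main}, \ref{thm:gumbel} and \ref{thm:local} hold for $S^{1/\theta}$ with $\theta k$ in place of $k$. Since the Weibull family is closed under powers, Theorem \ref{thm:test} holds unchanged.
\end{Remark}

\section{Conclusions and outlook}\label{sec:CO}
Wide Harlow--Phoenix bundles obey an asymptotic weakest-link law, but the link has the lower tail $\nu$ of Theorem \ref{thm:main} rather than a power tail. The resulting strength distribution deviates from the Weibull family at order $1/\log V$, in a direction that does not depend on the shape of the fiber distribution. This identifies an asymptotically optimal test and the number of specimens it needs.

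All results are asymptotic for fixed $k$, and we have not examined their numerical accuracy. Since the expansions are in $\log V$, convergence may be slow, particularly for large $k$. Two problems remain open. One is the transition to the Weibull limit of \cite{HST83}, which we expect when $N$ is of order $\log V$. The other is the case of two-dimensional cross sections, where we know of no analogue of Lemma \ref{lem:id}.

\appendix
\section{Proofs}\label{sec:P}
The letters $C,c,\eta$ denote positive constants that depend only on $k$ and may change from line to line. The load $x$ is assumed to be sufficiently small.

\subsection{Proof of Theorem \ref{thm:main}}\label{app1}
Put $\eps=x/2$, $\xi_i=X_i/\eps$ and $p_j=\PP(\xi_1\le j)=F(j\eps)$. We will use the elementary bounds
\begin{equation}\label{Fb}
p_j/p_i\le(j/i)^k\quad(i\le j),\qquad t|F'(t)|+t^2|F''(t)|\le CF(t)\quad(t>0).
\end{equation}
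An element breaks if $\xi_i\le d+d'$. Loads only increase when elements break, so the final state does not depend on the order of breaking, and we may break one element at a time.

The proof has four steps. Steps 1 and 2 derive a recursion for the probability that an interval breaks, and Step 3 solves it. Step 4 passes from intervals to specimens.

\medskip\noindent\textit{Step 1: Collapsing intervals.}
An interval $I$ of consecutive elements \emph{collapses} if it breaks completely when all other elements are made unbreakable. The empty interval collapses. If $I$ collapses, then $\xi_i\le|I|+1$ for all $i\in I$. Moreover, the last element to break splits $I$ into two collapsing intervals. Passing repeatedly to the longer one, we see that
\begin{equation}\label{AL}
\text{a collapsing interval of length at least $m$ contains one of length in $[m,2m]$.}
\end{equation}
Let $u_j$ be the probability that an interval of length $j-1$ collapses. Then $u_1=1$, and adding one element at the end gives $u_j\ge p_ju_{j-1}$.

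We write $\bd\models j$ if $\bd=(d_1,\ldots,d_l)$ is a sequence of positive integers with sum $j$, and we put
\[
\omega(\bd)=\prod_{i=1}^lu_{d_i}\prod_{i=1}^{l-1}\big(-p_{d_i+d_{i+1}}\big).
\]

\begin{Lemma}\label{lem:id}
For each $j\ge2$ we have $\sum_{\bd\models j}\omega(\bd)=0$.
\end{Lemma}

\begin{proof}
Consider the elements $1,\ldots,j-1$ between unbreakable elements at $0$ and $j$. The survivors are exactly $d_1,d_1+d_2,\ldots,d_1+\cdots+d_{l-1}$ if and only if the $l$ intervals they separate collapse and the $i$-th of these elements has $\xi>d_i+d_{i+1}$ for each $i$. By independence,
\begin{equation}\label{one}
1=\sum_{\bd\models j}\prod_{i=1}^lu_{d_i}\prod_{i=1}^{l-1}\big(1-p_{d_i+d_{i+1}}\big).
\end{equation}
This holds for every distribution of the positive variables $\xi_i$. The collapse of $d-1$ elements depends only on the integers $\lceil\xi_i\rceil$ and forces them to be at most $d$. Thus $u_d$ is a homogeneous polynomial of degree $d-1$ in $p_1,\ldots,p_d$. Since \eqref{one} holds whenever $0<p_1<\cdots<p_j<1$, it is an identity of polynomials. Its homogeneous part of degree $j-1$ is the assertion.
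\end{proof}

Let $\Pi_j=\prod_{i=2}^jp_i$, $y_j=u_j/\Pi_j$ and $y_0=0$. Then $1=y_1\le y_2\le\cdots$.

\begin{Lemma}\label{lem:prior}
For $j\ge2$ we have $y_j\le\exp(C\sqrt j\log j)$.
\end{Lemma}

\begin{proof}
We claim that a collapsing interval $I$ can be enumerated so that, for each $t$, the first $t$ elements form an interval and satisfy $\xi\le t+1$, with at most one exception, which satisfies $\xi\le2t$. Let $i$ be the last element to break, and let $I',I''$ be the two remaining intervals, where $s=|I'|\ge|I''|$. Enumerate $I'$ by induction, then $i$, and then $I''$ in the direction away from $i$. For $t>s$, all elements of $I'\cup I''$ have $\xi\le s+1\le t$, and $\xi_i\le2s+2\le2t$. This proves the claim.

Now let $|I|=j-1$ and $t_l=\min(l^2,j-1)$ for $0\le l\le\lceil\sqrt{j-1}\rceil$. Let $I_l$ consist of the first $t_l$ elements. Given $I_l$, there are at most $2l$ choices for $I_{l-1}$, and then at most $2l$ choices for an exceptional element of $I_l\setminus I_{l-1}$. Since $p_{2t}\le2^kp_{t+1}$, a union bound gives
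\[
u_j\le\prod_{l\ge1}2^k(2l)^2\,p_{t_l+1}^{\,t_l-t_{l-1}} .
\]
By \eqref{Fb},
\[
\prod_{t=t_{l-1}+1}^{t_l}\frac{p_{t_l+1}}{p_{t+1}}\le\bigg(\frac{l^2+1}{(l-1)^2+2}\bigg)^{2lk}\le C .
\]
Hence $y_j\le\prod_lCl^2$, which yields the assertion.
\end{proof}

\medskip\noindent\textit{Step 2: A three-term recursion.}
Put
\[
J=\lfloor\eps^{-3/2}\rfloor,\qquad\gamma=\min(2k/3,1/2),\qquad e_j=j^{-1-\gamma},\qquad z_j=y_j-y_{j-1},\qquad z_j^*=\max_{1\le i\le j}z_i .
\]
Notice that $z_j\ge0$, $z_j^*\ge z_1=1$ and $y_j\le jz_j^*$.

\begin{Lemma}\label{lem:rec}
There is $j_0$, depending only on $k$, such that
\[
\Big|y_j-2y_{j-1}+\frac{p_{j-1}}{p_j}y_{j-2}\Big|\le Ce_jz_{j-1}^*,\qquad j_0\le j\le J .
\]
\end{Lemma}

\begin{proof}
Throughout, $j\le J$ exceeds a large constant. We first prove the two bounds
\begin{align}
\sum_{\bd\models s}|\omega(\bd)|&\le Cj^{-\gamma}\exp(-cs^{2/3})\,p_j^{s-1},\qquad2\le s\le j,\label{abs1}\\
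\sum_{\bd\models j,\ \max d_i\le j/2}|\omega(\bd)|&\le C\exp(-cj^{2/3})\,\Pi_j .\label{abs2}
\end{align}
For $d\le j$ let $\ell_j(d)=\sum_{i=2}^d\log(p_j/p_i)$ and $\bar d=\min(d,1/\eps)$, so that $\bar d\ge d^{2/3}$. The ratio $F(2t)/F(t)$ is bounded away from $1$ on $(0,1/2]$. Therefore each term of $\ell_j(d)$ with $i\le\bar d/2$ is at least $c$. The term with $i=2$ is at least $k\log\bar j-C$. In the other direction, $\ell_j(j)\le kj$ by \eqref{Fb}, and $\ell_j(j)\le\eps^{-1}\int_0^\infty|\log F(t)|\dd t$. Thus
\begin{equation}\label{ell}
\ell_j(d)\ge\gamma\log j+c\bar d-C\quad(2\le d\le j),\qquad\ell_j(j)\le C\bar j .
\end{equation}
In particular, $p_2/p_j\le Cj^{-\gamma}$. Let $\#(\bd)$ be the number of indices $i$ with $d_i=d_{i+1}=1$. For $\bd\models s$ with $s\le j$,
\begin{equation}\label{om}
|\omega(\bd)|\le p_j^{s-1}(p_2/p_j)^{\#(\bd)}\prod_iy_{d_i}\e^{-\ell_j(d_i)} .
\end{equation}

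We use the following fact. If $f_d\ge0$, $f_1\le C$ and $\sum_{d\ge2}f_d\le\vartheta$ with $\vartheta$ small, then
\begin{equation}\label{geo}
\sum_{\bd\ne(1)}\vartheta^{\#(\bd)}\prod_if_{d_i}=O(\vartheta),
\end{equation}
where the sum is over nonempty finite sequences. Indeed, group the entries into pairs $(d_1,d_2),(d_3,d_4),\ldots$. Each pair contributes a factor $O(\vartheta)$, and an unpaired last entry contributes $O(1)$. The sequences of length one other than $(1)$ contribute at most $\vartheta$.

For \eqref{abs1}, take $f_d=\exp(c_0d^{2/3})y_d\e^{-\ell_j(d)}$ for $d\le j$ and $f_d=0$ otherwise. If $c_0>0$ is small, Lemma \ref{lem:prior} and \eqref{ell} allow $\vartheta=Cj^{-\gamma}$. Since $s^{2/3}\le\sum_id_i^{2/3}$, the bound follows from \eqref{om} and \eqref{geo}.

For \eqref{abs2}, put $l=\lfloor j/2\rfloor$. We have $\ell_j(l)=\ell_l(l)+(l-1)\log(p_j/p_l)$ and $\ell_j(j)-\ell_j(l)\le(l+1)\log(p_j/p_l)$. By \eqref{Fb} and \eqref{ell}, there is a constant $c_1>0$ with
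\[
2\ell_j(l)-\ell_j(j)\ge\ell_l(l)-C\ge2c_1\ell_j(j).
\]
The function $\ell_j$ is concave and $\ell_j(1)=0$. Hence $\ell_j(d)\ge(1+2c_1)(d-1)\ell_j(j)/j$ for $d\le l$. Put $\lambda=(1+c_1)\ell_j(j)/j$, which is at most $C$. Take $f_d=\e^{\lambda d}y_d\e^{-\ell_j(d)}$ for $d\le l$ and $f_d=0$ otherwise. With $c_2=c_1/(1+2c_1)$ we have $f_d\le Cy_d\e^{-c_2\ell_j(d)}$, so \eqref{geo} applies with $\vartheta=Cj^{-c_2\gamma}$. The left side of \eqref{abs2} is therefore at most $Cp_j^{j-1}\e^{-\lambda j}=C\Pi_j\e^{-c_1\ell_j(j)}$, as required.

Now consider the sum in Lemma \ref{lem:id}. A sequence not covered by \eqref{abs2} has exactly one entry $d>j/2$. Let $s$ and $s'$ be the sums of the entries on its two sides. Since $\omega$ is invariant under reversal, these sequences contribute
\[
\sum_{d+s+s'=j,\ d>j/2}u_dG_{d,s}G_{d,s'},\qquad\text{where}\quad G_{d,0}=1,\quad G_{d,s}=-\sum_{\bd\models s}\omega(\bd)p_{d+d_1}\quad(s\ge1).
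\]
As $G_{d,1}=-p_{d+1}$, the terms with $s,s'\le1$ add up to
\[
u_j-2p_ju_{j-1}+p_{j-1}^2u_{j-2}=\Pi_j\Big(y_j-2y_{j-1}+\frac{p_{j-1}}{p_j}y_{j-2}\Big).
\]
It remains to show that the other terms add up to $O(\Pi_je_jz^*_{j-1})$.

For $s\ge2$, Lemma \ref{lem:id} lets us replace $p_{d+d_1}$ by $p_{d+d_1}-p_d$ in $G_{d,s}$. By \eqref{Fb}, the first two derivatives of $t\mapsto F(t\eps)$ on $[j/2-1,j]$ are $O(p_d/j)$ and $O(p_d/j^2)$. Applying \eqref{abs1} with $d$ in place of $j$, we obtain
\begin{equation}\label{Gb}
|G_{d,s}|+j|G_{d,s}-G_{d-1,s}|\le Ce_j\exp(-cs^{2/3})\,p_d^s,\qquad s\ge2 .
\end{equation}
Since $\Pi_dp_d^{j-d}\le\Pi_j$, the terms with $s,s'\ge2$ add up to $O(\Pi_je_j^2y_{j-1})$.

For $s\ge2$ and $d=j-s$, combine the terms indexed by $(d,s,0)$ and $(d-1,s,1)$. Their sum is
\[
u_dG_{d,s}-u_{d-1}p_dG_{d-1,s}=\Pi_d\big(z_dG_{d,s}+y_{d-1}(G_{d,s}-G_{d-1,s})\big).
\]
By \eqref{Gb}, summation over $s$ gives $O(\Pi_je_j(z_{j-1}^*+y_{j-1}/j))$. Only the term with $d=l+1$ and $s'=0$ has no partner. It has $s\ge j/2-1$ and is therefore $O(\Pi_je_jy_{j-1}\exp(-cj^{2/3}))$. The terms with $s'\ge2$ and $s\le1$ are symmetric. Since $y_{j-1}\le jz^*_{j-1}$, the proof is complete.
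\end{proof}

\medskip\noindent\textit{Step 3: Solution of the recursion.}
Let $H=F'/F$ and
\[
q(t)=\eps H(\eps t)=\frac kt\,\psi\big((\eps t)^k\big),\qquad\psi(s)=\frac s{\e^s-1}.
\]
Let $v$ solve $v''=qv$ with $v(0)=0$ and $v'(0)=1$. Iterating the equation $v(t)=t+\int_0^t(t-s)q(s)v(s)\dd s$ shows that $v'(\infty)=D(1/\eps)$, where
\begin{equation}\label{Dser}
D(\mu)=1+\sum_{l\ge1}\mu^l\int_{0<t_1<\cdots<t_l}t_1(t_2-t_1)\cdots(t_l-t_{l-1})\prod_{i=1}^lH(t_i)\dd t_i .
\end{equation}
The series converges for all $\mu$, because $\int_0^\infty tH(t)\dd t<\infty$.

\begin{Lemma}\label{lem:u}
There is $\kappa\in(0,\infty)$, depending only on $k$, such that
\[
u_J=J\nu^*(x)\big(1+O(x^\eta)\big),\qquad\text{where}\quad\nu^*(x)=\kappa\,x^{-k}\e^{-A/x}D(2/x).
\]
\end{Lemma}

\begin{proof}
Put $r_j=1-p_{j-1}/p_j\in[0,C/j]$. Lemma \ref{lem:rec} says that
\[
|z_j-z_{j-1}-r_jy_{j-2}|\le Ce_jz^*_{j-1}.
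\]
We first remove the maximum. Choose $j_1\ge j_0$ with $C\sum_{j>j_1}e_j\le1/2$, and let $j\ge j_1$. If $z_j^*=z_i$ for some $i\in[j_1,j]$, summation from $i+1$ to $j$ gives $z_j\ge z_j^*/2$. Otherwise $z_j^*=z_{j_1}^*$, and summation from $j_1+1$ to $j$ gives $\sum_{j_1<i\le j}r_i\le\frac32z^*_{j_1}$. The right side is bounded by Lemma \ref{lem:prior}. As $\eps\to0$, however, $r_i\to1-(1-1/i)^k$, which is not summable. The second case is thus impossible once $j$ exceeds a constant and $\eps$ is small. For all sufficiently large $j\le J$ we conclude that $z_j\ge z_j^*/2\ge1/2$ and
\begin{equation}\label{sys}
z_j=(1+O(e_j))\big((1-r_j)z_{j-1}+r_jy_{j-1}\big),\qquad y_j=y_{j-1}+z_j .
\end{equation}

Next we show that $\widehat y_j=\eps^{k/2}v(j)/\sqrt{p_j}$ and $\widehat z_j=\widehat y_j-\widehat y_{j-1}$ also satisfy \eqref{sys}. By convexity $v\le tv'$, and hence $v''\le kv'$. For $t\ge1$ it follows that $v(t)\ge v'(t-1)\ge\e^{-k}v'(t)$. Thus $v$ and $v'$ change by bounded factors over subintervals of $[1,\infty)$ of length $2$. Since $q$ decreases, $((v')^2-qv^2)'=-q'v^2\ge0$, whence $\sqrt q\,v\le v'$. The functions $\psi(s)$, $s\psi'(s)$ and $s^2\psi''(s)$ are $O(\sqrt{\psi(s)})$. Consequently, $\chi=q^2+|q'|+|q''|$ satisfies
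\begin{equation}\label{chi}
\chi\le Ct^{-3/2}\sqrt q,\qquad\chi v\le Ct^{-3/2}v',\qquad t\ge1 .
\end{equation}
Now
\[
\frac{\sqrt{p_j}}{\eps^{k/2}}\Big(\widehat y_j-2\widehat y_{j-1}+\frac{p_{j-1}}{p_j}\widehat y_{j-2}\Big)
=v(j)-2\sqrt{\frac{p_j}{p_{j-1}}}\,v(j-1)+\frac{p_{j-1}}{\sqrt{p_jp_{j-2}}}\,v(j-2).
\]
Since $\log(p_j/p_{j-1})=\int_{j-1}^jq$, the last two coefficients equal $-(2+q(j-1))$ and $1$, up to errors $O(\max_{[j-2,j]}\chi)$. The second difference of $v$ equals $q(j-1)v(j-1)+O(\max_{[j-2,j]}|v''''|)$, where $v''''=(q''+q^2)v+2q'v'$. By \eqref{chi}, the whole expression is $O(j^{-3/2}v'(j))$. Furthermore, $qv\le\sqrt q\,v'$ yields
\[
(1-Cj^{-1/2})\,v'(j-1)\le\eps^{-k/2}\sqrt{p_j}\,\widehat z_j\le v'(j).
\]
As $\gamma\le1/2$, this proves \eqref{sys} for $(\widehat y_j,\widehat z_j)$. It also shows that $\widehat z_j/\widehat y_j\ge c/j$ for large $j$.

Let $a_j=y_j/\widehat y_j$ and $b_j=z_j/\widehat z_j$. For a sufficiently large constant $j_2$ and $j_2<j\le J$, the two systems give
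\[
b_j=(1+O(e_j))\big((1-s_j)b_{j-1}+s_ja_{j-1}\big),\qquad a_j=(1-t_j)a_{j-1}+t_jb_j,
\]
where $s_j\in[0,1]$ and $t_j=\widehat z_j/\widehat y_j\in[c/j,1]$. The initial values $a_{j_2},b_{j_2}$ are bounded away from $0$ and $\infty$, uniformly in $\eps$. Since $\sum e_j<\infty$, so are all $a_j,b_j$. It follows that
\[
|a_j-b_j|\le(1-c/j)|a_{j-1}-b_{j-1}|+Ce_j,
\]
and thus $|a_j-b_j|\le Cj^{-\eta}$. Both $a_j$ and $b_j$ lie within $Ce_j$ of the interval with endpoints $a_{j-1},b_{j-1}$. Therefore
\begin{equation}\label{cauchy}
|a_j-a_i|\le Ci^{-\eta},\qquad j_2\le i\le j\le J .
\end{equation}

We identify the limit by looking at small $i$. Put $\theta=(i\eps)^k$, and suppose that $i\theta\le1$. On $(0,i]$, the density of $\xi_1$ is $k\eps^kt^{k-1}(1+O(\theta))$, and $(1-\theta)k/t\le q(t)\le k/t$. The latter inequalities imply $v_0((1-\theta)i)\le v(i)\le v_0(i)$, where
\[
v_0(t)=\sqrt{t/k}\;\mathrm I_1(2\sqrt{kt})
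\]
is the solution for $q(t)=k/t$, and $\mathrm I_l$ denotes the modified Bessel function of order $l$. Using $v_0'\le\e^kv_0$ on $[1,\infty)$, we obtain $a_i=a_i^0(1+O(i\theta))$, where $a_i^0$ does not depend on $\eps$. Letting $\eps\to0$ in \eqref{cauchy} shows that $a_i^0=\kappa_0+O(i^{-\eta})$ for some $\kappa_0\in(0,\infty)$. The choice $i=\lfloor\eps^{-k/(2k+2)}\rfloor$ now gives $a_J=\kappa_0+O(\eps^\eta)$, that is,
\begin{equation}\label{uJ}
u_J=\kappa_0\,\Pi_J\,\eps^{k/2}p_J^{-1/2}v(J)\big(1+O(\eps^\eta)\big).
\end{equation}

Since $v''\le tqv'$, the ratio $v'(\eps^{-5/4})/v'(\infty)$ tends to $1$ faster than any power of $\eps$. Hence $v(J)=JD(1/\eps)(1+O(\eps^{1/4}))$. The product $\prod_{i\ge J}p_i$ also tends to $1$ faster than any power of $\eps$. Finally, as in the theory of partitions into powers, Mellin inversion gives
\[
-\sum_{i\ge1}\log p_i=\frac1{2\pi{\rm i}}\int_{\operatorname{Re}s=2/k}\Gamma(s)\zeta(1+s)\zeta(ks)\eps^{-ks}\dd s
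=\frac A{2\eps}+\frac k2\log\frac\eps{2\pi}+O(\eps^{k/2}).
\]
Here we moved the contour to $\operatorname{Re}s=-1/2$, across the simple pole at $1/k$ and the double pole at $0$. Dividing the product by $p_1=\eps^k(1+O(\eps^k))$, we obtain $\Pi_J\eps^{k/2}=(2\pi)^{k/2}\eps^{-k}\e^{-A/x}(1+O(\eps^\eta))$. Substitution in \eqref{uJ} finishes the proof.
\end{proof}

\begin{Lemma}\label{lem:D}
As $x=2\eps\to0$,
\[
D(1/\eps)\sim\frac{\sqrt\eps}{2\pi}\Big(\log\frac1\eps\Big)^{\frac{k-1}{2k}}\e^{B/\sqrt x}.
\]
Consequently, $\nu^*(x)\sim\nu(x)$ with $K=\kappa/(2\sqrt2\,\pi)$.
\end{Lemma}

\begin{proof}
We use the Liouville--Green method, see \cite{O74}. Let $\widetilde v$ solve
\begin{equation}\label{jost}
\widetilde v(t)=1+\int_t^\infty(t'-t)q(t')\widetilde v(t')\dd t' .
\end{equation}
Then $\widetilde v''=q\widetilde v$, and the constant Wronskian $v'\widetilde v-v\widetilde v'$ equals $D(1/\eps)$. Introduce the variable $s=\int_0^t\sqrt q$, which ranges over $(0,s_\infty)$ with $s_\infty=B/\sqrt x$. As functions of $s$, $\Psi=q^{1/4}v$ and $\widetilde\Psi=q^{1/4}\widetilde v$ have this same Wronskian, and
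\[
\frac{{\rm d}^2\Psi}{{\rm d}s^2}=(1+Q)\Psi,\qquad Q=\eps\Big(\frac{H''}{4H^2}-\frac{5(H')^2}{16H^3}\Big)(\eps t).
\]
At the argument $a$, the function in parentheses is asymptotic to $\frac34(\int_0^a\sqrt H)^{-2}$ as $a\to0$, and to $-\frac14(\int_a^\infty\sqrt H)^{-2}$ as $a\to\infty$. Hence $|Q|\le C(s^{-2}+(s_\infty-s)^{-2})$.

Fix a large $R$, and let $\eps\to0$. We have $q\to k/t$ and $v\to v_0$ in $C^1$ on compact subsets of $(0,\infty)$. Thus $\Psi(s)\to\sqrt{s/(2k)}\,\mathrm I_1(s)$ in the same sense. The function $\sqrt s\,\mathrm I_l(s)$ and its derivative both equal $(2\pi)^{-1/2}\e^s(1+O(1/s))$. For small $\eps$ it follows that, at $s=R$,
\begin{equation}\label{Psi}
\Psi(s),\ \Psi'(s)=\frac{\e^s}{2\sqrt{\pi k}}\big(1+O(1/R)\big).
\end{equation}
On $[R,s_\infty-R]$ we have $1+Q>0$, so $f=\Psi'/\Psi$ stays positive. The equation $(f-1)'=Q-(f+1)(f-1)$ gives $|f-1|'\le|Q|-|f-1|$ almost everywhere. Hence both $|f(s_\infty-R)-1|$ and the integral of $|f-1|$ over this interval are $O(1/R)$. Therefore \eqref{Psi} also holds at $s=s_\infty-R$.

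At the other end, put $\rho=k\eps(\log(1/\eps))^{1-1/k}$, and define $t_*$ by $q(t_*)=\rho^2/4$. Then $(\eps t_*)^k\sim\log(1/\eps)$. The formula for $q$ shows that $\rho^{-2}q(t_*+\tau/\rho)\to\e^{-\tau}/4$ in $C^1$ on compact sets of $\tau$. For $\tau\ge0$, this function is at most $C\exp(-c\tau^{\min(k,1)})$. By dominated convergence, applied to $\int_t^\infty\sqrt q$ and to the series obtained by iterating \eqref{jost}, we have at $t=t_*+\tau/\rho$
\[
s_\infty-s\to\e^{-\tau/2},\qquad\widetilde v\to\mathrm I_0(\e^{-\tau/2}),
\]
again locally in $C^1$. Thus $\rho^{-1/2}\widetilde\Psi(s_\infty-r)\to\sqrt{r/2}\,\mathrm I_0(r)$, together with its derivative in $r$. At $s=s_\infty-R$ we get
\[
\widetilde\Psi(s),\ -\widetilde\Psi'(s)=\frac{\sqrt\rho\,\e^R}{2\sqrt\pi}\big(1+O(1/R)\big).
\]
The Wronskian is therefore $(2\pi)^{-1}\sqrt{\rho/k}\,\e^{s_\infty}(1+O(1/R))$. Since $R$ was arbitrary, the assertion follows.
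\end{proof}

\medskip\noindent\textit{Step 4: From intervals to specimens.}
For a small reference load $x_0$, put
\[
m=\big\lceil x_0^{-1}(\log(1/x_0))^{2/k}\big\rceil .
\]
We call a quantity \emph{negligible} if it is $O(x_0^a)$ for every $a>0$, uniformly for loads in $[x_0/2,2x_0]$. The sum $\sum_{j\ge m}(1-p_j)$ is negligible. By Lemmas \ref{lem:u} and \ref{lem:D}, so is $u_J$.

Let $S_i$ be the least load at which some interval with right endpoint $i$ and length in $[m,2m]$ collapses. It is a function of $X_{i-2m+1},\ldots,X_i$ that is homogeneous of degree one. From $u_j\ge p_ju_{j-1}$ we obtain
\begin{equation}\label{ubar}
\PP(S_i\le x)\le\bar u(x):=\sum_{r=m}^{2m}u_{r+1}\le3m\,u_J .
\end{equation}
Call $i$ a \emph{nucleus} if $S_i<S_l$ for $i-2m\le l<i$ and $S_i\le S_l$ for $i<l\le i+2m$. Two nuclei are more than $2m$ apart, and variables $S_i,S_l$ that far apart are independent. Put
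\[
\nu_m(x)=\PP(0\text{ is a nucleus and }S_0\le x).
\]
This event involves $6m$ consecutive elements. Its probability is the same on $\mathbb Z$ and on any circle with $N\ge20m$.

\begin{Lemma}\label{lem:nuc}
Uniformly for $x\in[x_0/2,2x_0]$, we have $\nu_m(x)=\nu^*(x)(1+O(x^\eta))$ and $\bar u(x)\le x^{-3}\nu_m(x)$.
\end{Lemma}

\begin{proof}
Work on $\mathbb Z$, and let $I=\{1,\ldots,J-1\}$. If $I$ collapses, then by \eqref{AL} the set of $i\in[-4m,J+4m]$ with $S_i\le x$ meets $I$. With probability at least $1-4J^2\bar u^2$, no two points of this set are more than $2m$ apart. In that case the leftmost minimizer of $S_i$ in the set is a nucleus within distance $2m$ of $I$. Hence
\[
u_J\le(J+4m)\nu_m+4J^2\bar u^2 .
\]
Conversely, by Bonferroni's inequality, there is a nucleus $i\in[2m,J-1]$ with $S_i\le x$ with probability at least $(J-2m)\nu_m-J^2\bar u^2$. Then $I$ contains a collapsing interval of some length $r\in[m,2m]$. For each possible such interval, adjoin the other elements of $I$ one by one, first on the right and then on the left. If they satisfy $\xi\le r+2,\ \xi\le r+3,\ldots$ in this order, $I$ collapses. These conditions are independent of the collapse of the initial interval, and they fail with negligible probability. A union bound gives
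\[
u_J\ge(J-2m)\nu_m-J^2\bar u^2-J\bar u\sum_{j\ge m}(1-p_j).
\]
By \eqref{ubar}, each error term is $u_J$ times a negligible factor. Since $m/J=O(x^{1/3})$, Lemma \ref{lem:u} gives the first claim. The second follows from $\bar u\le CmJ\nu_m$.
\end{proof}

\begin{Lemma}\label{lem:poi}
Let $N\ge20m$ and $x_0/2\le x_1\le x_2\le2x_0$. Let $S'$ be the minimum of $S_i$ over all $V$ elements, and let $S''$ take values in $(0,\infty]$ with $\PP(S''>x)=\exp(-V\nu_m(x))$. Then $S'\le S$, and both
\[
\PP\big(S'\le x_2,\ S>\max(S',x_1)\big)\qquad\text{and}\qquad\sup_{E\subset(0,x_2]\text{ Borel}}\big|\PP(S'\in E)-\PP(S''\in E)\big|
\]
are at most $V\nu_m(x_2)$ times a negligible factor that does not depend on $M$ or $N$.
\end{Lemma}

\begin{proof}
If a bundle breaks, the elements other than the last one form a collapsing interval. Thus \eqref{AL} gives $S'\le S$. Suppose that an interval of length $r\in[m,2m]$ collapses at the load $S'\le x_2$. If the subsequent elements around the circle have strengths at most $(r+2)x_1/2,(r+3)x_1/2,\ldots$, the bundle breaks at the load $\max(S',x_1)$. Hence the first probability is at most $V\bar u(x_2)\sum_{j\ge m}(1-F(jx_1/2))$, and Lemma \ref{lem:nuc} applies.

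Each $S_i$ equals $2X_l/j$ for some integer $j$ and some $l\in(i-2m,i]$. Almost surely, such numbers are different for different $l$. The minimizers of $S_i$ thus lie in a single arc of length $2m$, and the leftmost of them is a nucleus. So $S'$ is almost surely the minimum over all nuclei.

We now use Theorem 2 of \cite{AGG89}. Suppose that each member $Z_a$ of a finite family of indicators is independent of the family $(Z_b)_{b\notin\mathcal N_a}$, where $a\in\mathcal N_a$. Then the total variation distance between $(Z_a)$ and independent Poisson variables with the same means is at most
\[
4\sum_a\sum_{b\in\mathcal N_a}\E Z_a\,\E Z_b+4\sum_a\sum_{b\in\mathcal N_a\setminus\{a\}}\E[Z_aZ_b].
\]
Partition $(0,x_2]$ into finitely many intervals $E_l$, and let $Z_{i,l}$ indicate that $i$ is a nucleus with $S_i\in E_l$. Let $\mathcal N_{i,l}$ consist of all pairs $(i',l')$ with $i'$ in the same bundle and within distance $6m$ of $i$. Since nuclei are more than $2m$ apart, the bound is at most $CmV\bar u(x_2)^2$, whatever the partition. The indicators determine which $E_l$, if any, contains $S'$. This proves the second claim for finite unions of intervals, and by approximation for Borel sets.
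\end{proof}

To finish the proof of Theorem \ref{thm:main}, take $x_0=x_1=x_2=x$. For small $x$, the condition $N\ge x^{-1-\delta}$ implies $N\ge20m$. By Lemma \ref{lem:poi}, $\PP(S\le x)$ differs from $1-\e^{-V\nu_m(x)}$ by $V\nu_m(x)$ times a negligible factor. If $V\nu_m(x)\le1/x$, this is a relative error $o(1)$, because $1-\e^{-a}\ge a/(1+a)$.

If $V\nu_m(x)>1/x$, restrict the Poisson approximation and the union bound in the last proof to $\lceil1/(x\nu_m(x))\rceil$ of the indices $i$. With probability tending to one, one of them has $S_i\le x$. The probability that this happens while $S>x$ is negligible. Thus both $\PP(S\le x)$ and $1-\e^{-V\nu_m(x)}$ tend to one.

Finally, $\nu_m(x)\sim\nu(x)$ by Lemmas \ref{lem:D} and \ref{lem:nuc}. By concavity, $1-\e^{-V\nu_m(x)}\sim1-\e^{-V\nu(x)}$ uniformly in $V$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:gumbel}}\label{app2}
Fix $y\in\mathbb R$, and let $x=A/(b_V+y)$. Then $x\sim A/L$, so \eqref{wide} gives $N\ge x^{-1-\delta/2}$ for large $V$. Moreover,
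\[
\frac B{\sqrt x}=B\sqrt{\frac LA}+\frac{B^2}{2A}+o(1),\qquad\log\frac1x=\log\frac LA+o(1),\qquad\log\log\frac1x=\log\log L+o(1).
\]
Hence $V\nu(x)\to\e^{-y}$, and Theorem \ref{thm:main} yields $\PP(A/S-b_V<y)=\PP(S>x)\to\exp(-\e^{-y})$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:local}}\label{app3}
We first show that the asymptotic formula for $\nu_m$ may be differentiated twice. This is where the error bound $O(x^\eta)$ is needed.

\begin{Lemma}\label{lem:der}
Let $\Lambda(t)=\log\nu_m(\e^t)$. As $x_0\to0$, we have $\Lambda'(\log x)\sim A/x$ and $\Lambda''(\log x)\sim-A/x$, uniformly for $x\in[2x_0/3,3x_0/2]$.
\end{Lemma}

\begin{proof}
The series \eqref{Dser} is the Fredholm determinant of the kernel $\min(t,t')$ on $L^2(H(t)\dd t)$. The associated operator is positive and has the finite trace $\int tH(t)\dd t$. Hence $D(\mu)=\prod_i(1+\mu\theta_i)$ with summable $\theta_i\ge0$. For $\mu>0$ and complex $\mu'$ with $|\mu'-\mu|\le\mu/2$, it follows that $D(\mu')\ne0$ and
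\[
|(\log D)'(\mu')|\le\sum_i\frac{\theta_i}{1+\mu\theta_i/2}\le\frac2\mu\log D(\mu).
\]
By Lemma \ref{lem:D}, $\log D(\mu)=O(\sqrt\mu)$. Thus $\Lambda^*(z)=\log\nu^*(x\e^z)$ is holomorphic for $|z|\le1/3$ and real for real $z$, and it equals $-(A/x)\e^{-z}+O(x^{-1/2})$ there. Cauchy's estimates give
\begin{equation}\label{star}
(\Lambda^*)'(z),\ -(\Lambda^*)''(z)=(A/x)\e^{-z}+O(x^{-1/2}),\qquad|z|\le1/6 .
\end{equation}
In particular, both derivatives are $O(m)$.

Let $E$ be the event that defines $\nu_m(x)$, and let $T$ be the sum of $X_l^k$ over the $6m$ elements involved. By homogeneity, multiplying the load by $\e^z$ has the same effect as dividing all strengths by $\e^z$. For real $z$, a change of measure gives
\[
\nu_m(x\e^z)=\E\big[1_E\exp\big(6mkz-(\e^{kz}-1)T\big)\big].
\]
The right side is holomorphic where $\operatorname{Re}\e^{kz}>0$. For complex $z$ with $|z|\le m^{-1/2}$, define a real $z'$ by $\e^{kz'}=\operatorname{Re}\e^{kz}$. Then $z'=\operatorname{Re}z+O(1/m)$, and Lemma \ref{lem:nuc} yields
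\[
|\nu_m(x\e^z)|\le\e^{6mk(\operatorname{Re}z-z')}\nu_m(x\e^{z'})\le C\nu^*(x\e^{z'}).
\]
By \eqref{star} and a Taylor expansion at the real point $\operatorname{Re}z$, we have $\operatorname{Re}\Lambda^*(z)=\Lambda^*(z')+O(1)$. Consequently,
\[
R(z)=\nu_m(x\e^z)/\nu^*(x\e^z)-1
\]
is bounded by a constant on the disc $|z|\le m^{-1/2}$. On the real diameter it is $O(x^\eta)$.

Apply the maximum principle for the subharmonic function $\log|R|$ in each half disc. Seen from any point with $|z|\le m^{-1/2}/2$, the diameter has harmonic measure bounded below by an absolute constant. Hence $R(z)=O(x^{\eta'})$ on this smaller disc for some $\eta'>0$. By Cauchy's estimates, the first two derivatives of $\log(1+R)$ at $0$ are $O(mx^{\eta'})=o(1/x)$. Together with \eqref{star}, this proves the lemma.
\end{proof}

Now take $x_0=A/L$. By \eqref{wide}, $N\ge20m$ for large $V$. On $[x_0/2,2x_0]$, the continuous function $\log(V\nu_m(x))$ equals $L-A/x+O(\sqrt L)$. There is thus $\lambda_V\sim x_0$ with $V\nu_m(\lambda_V)=1$. Put
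\[
k_V=\Lambda'(\log\lambda_V),\qquad\varphi(y)=L+\Lambda(\log\lambda_V+y/k_V),\qquad\mathcal Y=[-4\log L,\ \log(4\log L)].
\]
Then $\varphi(0)=0$ and $\varphi'(0)=1$. Lemma \ref{lem:der} gives $k_V\sim L$ and $\varphi''=-(1+o(1))/L$, uniformly on $\mathcal Y$.

On $\mathcal Y$, the variable $k_V\log(S''/\lambda_V)$ has the survival function $\exp(-\e^\varphi)$ and the density $\widetilde g_V=\varphi'\exp(\varphi-\e^\varphi)$. It falls outside $\mathcal Y$ with probability $O(L^{-3})$. Let $g_V$ be the restriction of $\widetilde g_V$ to $\mathcal Y$, normalized to have integral one. Apply Lemma \ref{lem:poi} with $x_1=x_0/2$ and with $x_2$ corresponding to the right endpoint of $\mathcal Y$. Since $V\nu_m(x_2)=O(\log L)$, the law of $k_V\log(S/\lambda_V)$ is within total variation distance $O(L^{-3})$ of the law with density $g_V$.

Uniformly on $\mathcal Y$, we have $\varphi(y)=y-(1+o(1))y^2/(2L)$ and $\varphi'(y)=1-(1+o(1))y/L$. Hence
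\[
\log\frac{\widetilde g_V(y)}{g(y)}=\log\varphi'(y)+\varphi(y)-y-\e^{\varphi(y)}+\e^y=\frac{h(y)+o(1)(1+y^2)(1+\e^y)}L ,
\]
and this tends to zero uniformly on $\mathcal Y$. The function $(1+y^2)(1+\e^y)$ is square integrable with respect to $g$. Therefore the part of the integral in \eqref{dqm} over $\mathcal Y$ tends to zero. The remaining part is at most $\int_{\mathbb R\setminus\mathcal Y}(2L^2+h^2)g\dd y$, which tends to zero because $\int_{\mathbb R\setminus\mathcal Y}g\dd y=O(L^{-4})$. This proves \eqref{dqm}. The last assertion follows since the total variation distance between $g_V$ and $g$ is at most $\|\sqrt{g_V}-\sqrt g\|_2$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:test}}\label{app4}
Transform the data to $Y_j=k_V\log(S^{(j)}/\lambda_V)$. The statistic $U_n$ is invariant under the corresponding change of scale and power, and $H_0$ becomes the location-scale family generated by $g$. In (a) and (b) we have $n=O(L^2)$. By Theorem \ref{thm:local}, we may thus assume that the $Y_j$ have density $g_V$, at a cost of $O(nL^{-3})=o(1)$ in each probability.

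The scores of the null family at $g$ are spanned by $1-\e^y$ and $1+y-y\e^y$. Let $h_1$ be the orthogonal projection of $h$ onto this span in $L^2(g)$, and put $h_0=h-h_1$. To compute the norm of $h_0$, we use the hazard representation of scores, see \cite{EJ90}. On polynomials, the map
\[
f\longmapsto f(y)-\int_{-\infty}^yf(t)\e^t\dd t
\]
preserves the norm of $L^2(g)$, as an integration by parts shows. It sends $1$ and $1+y$ to the two scores, and $-y-y^2/2$ to $h$. Thus $\|h_0\|$ is the distance of $y^2/2$ from the affine functions. The central moments of $g$ are $\mu_2=\pi^2/6$, $\mu_3=-2\zeta(3)$ and $\mu_4=3\pi^4/20$, and so
\[
\|h_0\|^2=\frac14\Big(\mu_4-\mu_2^2-\frac{\mu_3^2}{\mu_2}\Big)=\sigma^2 .
\]

(a) The null family is differentiable in quadratic mean. It therefore contains densities $g_V^0$ that satisfy \eqref{dqm} with $h_1$ in place of $h$. Expanding both log-likelihood ratios relative to $g$, see Lemma 25.14 of \cite{vdV98}, we obtain under $g$
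\[
\sum_{j=1}^n\log\frac{g_V(Y_j)}{g_V^0(Y_j)}=\frac\tau{\sqrt n}\sum_{j=1}^nh_0(Y_j)-\frac{\tau^2\sigma^2}2+o_{\PP}(1).
\]
Since $h_0$ is orthogonal to $h_1$, Le Cam's third lemma shows that this sum has the limit law $N(-\tau^2\sigma^2/2,\tau^2\sigma^2)$ under $g_V^0$ as well. By the Neyman--Pearson lemma, the most powerful level $\alpha$ test of $g_V^0$ against $g_V$ has limiting power $\Phi(\Phi^{-1}(\alpha)+\sigma\tau)$. Every level $\alpha$ test of $H_0$ has level $\alpha$ at $g_V^0$, which proves (a).

(b) By the likelihood equations, $h$ may be replaced by $h_0$ in $U_n$. Since $h_0$ is orthogonal to the scores, the gradient of $(a,b)\mapsto\int h_0(a+by)g(y)\dd y$ vanishes at $(0,1)$. The second derivatives of $h_0(a+by)$ have an integrable bound near this point, and the maximum likelihood estimators are $\sqrt n$-consistent under $g$. A Taylor expansion thus gives
\[
U_n=\frac1{\sigma\sqrt n}\sum_{j=1}^nh_0(Y_j)+o_{\PP}(1)
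\]
under $g$. Hence the critical value converges to $\Phi^{-1}(1-\alpha)$. Under $g_V$, Le Cam's third lemma yields $U_n\stackrel{D}{\longrightarrow}N(\sigma\tau,1)$.

(c) Let $\tau_0=(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha))/\sigma$ and $n=\lfloor\tau^2L^2\rfloor$. If $\tau>\tau_0$, the test in (b) has power at least $\beta$ for large $V$. If $0<\tau<\tau_0$, then by (a) no level $\alpha$ test has power at least $\beta$ for large $V$. The same is true for all smaller sample sizes, since a test may ignore observations.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AL88} M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. \emph{J. Phys. A}, 21:3801--3813, 1988.
\bibitem{AGG89} R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.}, 17:9--25, 1989.
\bibitem{BSSZ14} Z. Bertalan, A. Shekhawat, J. P. Sethna, and S. Zapperi. Fracture strength: stress concentration, extreme value statistics and the fate of the Weibull distribution. arXiv:1404.4584, 2014.
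\bibitem{D45} H. E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proc. R. Soc. Lond. A}, 183:405--435, 1945.
\bibitem{DLB87} P. M. Duxbury, P. L. Leath, and P. D. Beale. Breakdown properties of quenched random systems: the random-fuse network. \emph{Phys. Rev. B}, 36:367--380, 1987.
\bibitem{EFHM} B. Ebner, A. Fischer, N. Henze, and C. Mayer. Weibull or not Weibull? arXiv preprint, 2022.
\bibitem{EJ90} B. Efron and I. M. Johnstone. Fisher's information in terms of the hazard rate. \emph{Ann. Statist.}, 18:38--62, 1990.
\bibitem{FT28} R. A. Fisher and L. H. C. Tippett. Limiting forms of the frequency distribution of the largest or smallest member of a sample. \emph{Proc. Cambridge Philos. Soc.}, 24:180--190, 1928.
\bibitem{HP78} D. G. Harlow and S. L. Phoenix. The chain-of-bundles probability model for the strength of fibrous materials I: analysis and conjectures. \emph{J. Compos. Mater.}, 12:195--214, 1978.
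\bibitem{HP81} D. G. Harlow and S. L. Phoenix. Probability distributions for the strength of composite materials II: a convergent sequence of tight bounds. \emph{Int. J. Fract.}, 17:601--630, 1981.
\bibitem{HP91} D. G. Harlow and S. L. Phoenix. Approximations for the strength distribution and size effect in an idealized lattice model of material breakdown. \emph{J. Mech. Phys. Solids}, 39:173--200, 1991.
\bibitem{HST83} D. G. Harlow, R. L. Smith, and H. M. Taylor. Lower tail analysis of the distribution of the strength of load-sharing systems. \emph{J. Appl. Probab.}, 20:358--367, 1983.
\bibitem{H03} A. E. Holroyd. Sharp metastability threshold for two-dimensional bootstrap percolation. \emph{Probab. Theory Related Fields}, 125:195--224, 2003.
\bibitem{Ho84} J. R. M. Hosking. Testing whether the shape parameter is zero in the generalized extreme-value distribution. \emph{Biometrika}, 71:367--374, 1984.
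\bibitem{KHH97} M. Kloster, A. Hansen, and P. C. Hemmer. Burst avalanches in solvable models of fibrous materials. \emph{Phys. Rev. E}, 56:2615--2625, 1997.
\bibitem{KP87} C.-C. Kuo and S. L. Phoenix. Recursions and limit theorems for the strength and lifetime distributions of a fibrous composite. \emph{J. Appl. Probab.}, 24:137--159, 1987.
\bibitem{LD94} P. L. Leath and P. M. Duxbury. Fracture of heterogeneous materials with continuous distributions of local breaking strengths. \emph{Phys. Rev. B}, 49:14905--14917, 1994.
\bibitem{MP04} S. Mahesh and S. L. Phoenix. Absence of a tough-brittle transition in the statistical fracture of unidirectional composite tapes under local load sharing. \emph{Phys. Rev. E}, 69:026102, 2004.
\bibitem{O74} F. W. J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.
\bibitem{PHC10} S. Pradhan, A. Hansen, and B. K. Chakrabarti. Failure processes in elastic fiber bundles. \emph{Rev. Mod. Phys.}, 82:499--555, 2010.
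\bibitem{S80} R. L. Smith. A probability model for fibrous composites with local load sharing. \emph{Proc. R. Soc. Lond. A}, 372:539--553, 1980.
\bibitem{vdV98} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WS85} A. S. Watson and R. L. Smith. An examination of statistical theories for fibrous materials in the light of experimental data. \emph{J. Mater. Sci.}, 20:3260--3270, 1985.
\bibitem{W51} W. Weibull. A statistical distribution function of wide applicability. \emph{J. Appl. Mech.}, 18:293--297, 1951.
\end{thebibliography}

\end{document}
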